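# Computational Limitations on Learning k-Term DNF by Polynomial Threshold Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Disjunctions of $k$ monomials can be learned in polynomial time by a single polynomial threshold function of degree $k$. It is shown, for every $k\ge2$, that this degree is optimal in a strong sense. Unless RP = NP, they cannot be learned by any Boolean function of polylogarithmically many polynomial threshold functions of degree $k-1$, even with inverse polylogarithmic advantage over guessing. Earlier results of this kind reached only constantly many functions of degree one. The same construction shows that noisy monomials cannot be weakly learned by functions of polynomial threshold functions of any fixed degree, which answers a question of Ghoshal and Saket.

**Key Words and Phrases:** Distribution-free learning, DNF, Label Cover, NP-hardness, polynomial threshold functions, weak learning

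## 1. Introduction

Whether a concept class can be learned feasibly depends on the form the learner's answer may take. Pitt and Valiant [15] gave the standard example. For each $k\ge2$, the class of $k$-term DNF formulas cannot be learned by $k$-term DNF formulas unless RP = NP, yet it can be learned by $k$-CNF formulas. The successful learner works with about $n^k$ features, one for each combination of $k$ literals.

We ask whether interactions among $k$ variables are needed. Suppose the learner may form polynomials of degree $k-1$, with any number of monomials and arbitrary coefficients, and may combine the signs of many such polynomials in any way. These hypotheses easily express the target, since $k$ linear polynomials already do so. We prove that a useful one is nevertheless hard to find.

We use the model of [15, 17]. The learner draws examples from a distribution $D^+$ on $f^{-1}(1)$ and a distribution $D^-$ on $f^{-1}(0)$, where $f:\{0,1\}^n\to\{0,1\}$ is the target. The *advantage* of a hypothesis $h$ is

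$$\Pr_{x\sim D^+}[h(x)=1]-\Pr_{x\sim D^-}[h(x)=1].$$

*Definition 1.1.* A class $F$ is *learnable by $G$ with advantage $a(n)$* if some randomized algorithm, running in time polynomial in $n$, has the following property. For every $f\in F$ and all $D^+,D^-$, with probability at least $2/3$ it outputs a member of $G$ with advantage at least $a(n)$.

A learner in the sense of [15], run with error parameter $1/4$, achieves advantage $1/2$. Our negative results therefore apply to that model too.

*Definition 1.2.* A *polynomial threshold function* (PTF) of degree $d$ is a Boolean function that equals 1 exactly when $P(x)\ge0$, for some real polynomial $P$ of degree at most $d$. The class $\mathrm{PTF}(d,t)$ consists of all Boolean functions of at most $t$ PTFs of degree $d$.

A learner presents such a hypothesis as a list of rational polynomials and a circuit that combines their signs. Monomials and halfspaces are PTFs of degree one. Every $d$-CNF formula is a PTF of degree $d$, because its number of false clauses is a polynomial of degree at most $d$. Dually, so is every $d$-DNF formula.

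Our main result, Theorem 4.2, is that for all constants $k\ge2$ and $b>0$, unless RP = NP,

> $k$-term DNF is not learnable by $\mathrm{PTF}(k-1,(\log n)^b)$ with advantage $(\log n)^{-b}$.

This holds even for targets that are monotone and *read-once*, meaning that no variable occurs twice.

Section 2 describes earlier work. Section 3 proves two facts about polynomials, and Section 4 uses them to prove the main result. Section 5 treats heuristic monomials, and Section 6 lists what remains open. We write $[k]$ for $\{1,\dots,k\}$.

## 2. Previous Work

Theorem 3.2 of [15] concerns hypotheses with $k$ terms. Alekhnovich et al. [1] showed that 2-term DNF is hard to learn with any constant number of terms, and Khot and Saket [11] extended this to any constant advantage.

The closest result is that of Ghoshal and Saket [9]. They proved that 2-term DNF is hard to learn with constant advantage by any function of constantly many halfspaces. This is the case $k=2$ of our theorem, with constants in place of powers of $\log n$. Our main contribution is the passage from degree one to the optimal degree for every $k$.

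Minsky and Papert [13] showed that some $k$-term DNF formulas are not PTFs of degree $k-1$. That obstacle disappears once $k$ PTFs may be combined. Hardness for unrestricted hypotheses is known when $k$ grows with $n$, under a cryptographic assumption [4]. It cannot hold for fixed $k$.

A related line of work allows the target to mislabel a few examples. Noisy monomials are hard to learn weakly by CNF formulas of bounded width [11], by a halfspace [8], and by functions of constantly many halfspaces [9]. Noisy halfspaces are hard to learn weakly by a single PTF of degree two [5], or of any fixed degree [3]. Ghoshal and Saket asked whether their result on noisy monomials extends to functions of PTFs [9, Section 1.1]. Section 5 shows that it does.

Several of our tools are borrowed. As in [9, 11], we reduce from Label Cover and choose at random, for each label, which term an example will falsify. From [9] we take three further ideas: replacing a variable by many copies, hiding one altered copy among many noisy ones, and coupling positive with negative examples so that a union bound handles several threshold functions. Lemma 3.1 is a coarse relative of the anticoncentration estimates of Kane [10], and its proof uses Erdős's argument for the Littlewood–Offord problem [7]. The new steps are to superimpose $d$ independent sources of noise on the same variables, and to compare a polynomial's values as these sources are redrawn.

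## 3. Two Facts about Polynomials

Given vectors $e_i\in\mathbb R^n$ and a set $T$ of indices, put $e_T=\sum_{i\in T}e_i$. For a polynomial $p$ of degree at most $d$, define

$$\partial_Sp(z)=\sum_{T\subseteq S}(-1)^{|S\setminus T|}\,p(z+e_T).$$

This polynomial has degree at most $d-|S|$, and it vanishes if $|S|>d$. Möbius inversion gives

$$p(z+e_T)-p(z)=\sum_{S\subseteq T,\ 1\le|S|\le d}\partial_Sp(z).\tag{1}$$

For nonempty $S$ the signs in the definition sum to zero, so

$$|\partial_Sp(z)|\le2^{|S|}\max_{T\subseteq S}|p(z+e_T)-p(z)|.\tag{2}$$

### 3.1 A few more samples change little

Fix a positive integer $m$. A *heap* from a finitely supported distribution $\mu$ on $\mathbb R^n$ is formed by choosing a number uniformly from $[m]$ and adding that many independent samples from $\mu$.

Let $Z$ be a sum of independent heaps from finitely many distributions. A *fresh vector* is a further independent sample from a specified one of these distributions. Adding $j$ fresh vectors to $Z$ changes its distribution by at most $j/m$ in total variation, since it only shifts the heap sizes by a total of $j$.

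**LEMMA 3.1.** *For all $d\ge0$ and $s\ge1$ there is an integer $K(d,s)$ with the following property. Let $0<\eta\le1/2$ and $m\ge\eta^{-K(d,s)}$. If $p$ has degree at most $d$ and $W$ is a sum of at most $s$ fresh vectors, then*

$$\Pr\big[\,|p(Z+W)-p(Z)|>\eta|p(Z)|\,\big]\le\eta.$$

PROOF. We use induction on $d$, the case $d=0$ being trivial. Every lower bound on $m$ needed below is polynomial in $1/\eta$.

First let $W$ be a single fresh vector. Put

$$r=\lceil(42/\eta^2)^2\rceil,\qquad \eta'=\frac{\eta}{3r(2r)^d},$$

and take fresh vectors $e_1,\dots,e_r$ distributed as $W$. Let $q_i(z)=p(z+e_i)-p(z)$ and $a_i=q_i(Z)$.

Once $e_i$ is fixed, $q_i$ is a fixed polynomial of degree at most $d-1$. Apply the induction hypothesis, with parameter $\eta'$, to each $i$ and each of the at most $r^d$ sets $T\subseteq[r]\setminus\{i\}$ of size at most $d$. Except with probability $\eta/3$, all of them satisfy $|q_i(Z+e_T)-a_i|\le\eta'|a_i|$. By (1) and (2), we then have

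$$|q_i(Z+e_T)-a_i|\le|a_i|/2\quad\text{for all }i\text{ and all }T\subseteq[r]\setminus\{i\}.\tag{3}$$

Fix $Z,e_1,\dots,e_r$ satisfying (3). Choose $i\in[r]$ uniformly and then $T\subseteq[r]\setminus\{i\}$ uniformly. Call the choice *bad* if

$$|q_i(Z+e_T)|>\eta|p(Z+e_T)|.$$

By (3), a bad choice has $a_i\ne0$ and $|p(Z+e_T)|<3|a_i|/(2\eta)$.

Order the indices by decreasing $|a_i|$, and suppose $i$ comes $j$th. Fix $T$ outside the $j-1$ earlier indices, leaving a cube of dimension $j-1$. By (3), each direction of this cube can be oriented so that every step in that direction increases $p(Z+e_T)$ by at least $|a_i|/2$.

A chain in the resulting order contains at most $6/\eta+1\le7/\eta$ bad points. The bad points are therefore a union of at most $7/\eta$ antichains. By Sperner's theorem, each antichain occupies at most a fraction $1/\sqrt j$ of the cube. Hence the choice is bad with probability at most

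$$\frac1r\sum_{j=1}^r\frac7{\eta\sqrt j}\le\frac{14}{\eta\sqrt r}\le\frac\eta3.$$

For each fixed $i$ and $T$, the pair $(Z+e_T,e_i)$ is within total variation distance $r/m\le\eta/3$ of $(Z,W)$. Adding the three errors proves the case $s=1$.

For general $s$, add the vectors one at a time and use the case just proved with $\eta_0=\eta/(4s)$. Except with probability $s(\eta_0+s/m)\le\eta$, each addition multiplies the value of $p$ by a factor in $[1-\eta_0,1+\eta_0]$. The total relative change is at most $(1+\eta_0)^s-1\le\eta$. □

### 3.2 Interpolation

**LEMMA 3.2.** *Let $0\le s\le d$, and let $A$ be a finite set containing $[s]$. Let $\varphi:A^d\to\mathbb R$ be a sum of functions, each depending on at most $d-s$ coordinates. Suppose $|\varphi(\beta)|\le B$ whenever all of $1,\dots,s$ occur among the entries of $\beta$. Then $|\varphi(\beta)|\le2^{ds}B$ for every $\beta$.*

PROOF. We use induction on $s$. For $s=0$ there is nothing to prove.

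Suppose first that some entry of $\beta$ equals $s$. Fixing that entry leaves a function satisfying the hypothesis for $d-1$ and $s-1$. Thus $|\varphi(\beta)|\le2^{(d-1)(s-1)}B$.

For arbitrary $\beta$ and $I\subseteq[d]$, let $\beta^I$ be obtained by replacing the entries in $I$ with $s$. Every summand of $\varphi$ ignores some coordinate, so

$$\sum_{I\subseteq[d]}(-1)^{|I|}\varphi(\beta^I)=0.$$

The first case bounds the $2^d-1$ terms with $I\ne\emptyset$. The remaining term is $\varphi(\beta)$. □

## 4. Degree k − 1 Does Not Suffice

We reduce from the Label Cover problem.

*Instance.* Vertex sets $V$ and $U$, a nonempty label set $\Sigma_v$ for each $v\in V$, a label set $\Gamma$ for the vertices of $U$, and a multiset of edges $(v,u,\pi)$ with $\pi:\Sigma_v\to\Gamma$. No vertex is isolated.

*Question.* What is the *value* of the instance, that is, the largest fraction of edges on which a labeling $\sigma$ can satisfy $\pi(\sigma(v))=\sigma(u)$?

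The size $N$ of an instance bounds its numbers of vertices, labels, and edges. We use the following published results.

**LEMMA 4.1.**

(a) (Dinur and Steurer [6, Corollary 1.4], building on [14].) *For every constant $c>0$, it is NP-hard to distinguish value 1 from value at most $(\log N)^{-c}$.*

(b) (The PCP theorem [2] with parallel repetition [16].) *There is a constant $c_0>0$ such that, for every $r\ge1$, a 3-CNF formula of length $\nu$ can be transformed in time $\nu^{O(r)}$ into an instance of value 1 if it is satisfiable, and of value at most $2^{-c_0r}$ otherwise.*

Some formulations permit partial maps $\pi$. In that case, delete from $\Sigma_v$ every label on which an incident map is undefined, and reject if none remains. This preserves value 1 and does not increase the value.

**THEOREM 4.2.** *Let $k\ge2$. Suppose monotone read-once $k$-term DNF is learnable by $\mathrm{PTF}(k-1,t(n))$ with advantage $1/t(n)$.*

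(a) *If $t(n)=(\log n)^b$ for a constant $b>0$, then RP = NP.*

(b) *If $t(n)=2^{(\log n)^{1-\alpha}}$ for a constant $0<\alpha<1$, then every language in NP has a bounded-error randomized algorithm running in quasi-polynomial time.*

The theorem follows from the next lemma, which couples a positive example with a negative one.

**LEMMA 4.3.** *For all integers $k>d\ge1$ there is a constant $C$ with the following property. Given a Label Cover instance of size $N$ and an integer $1/\epsilon\ge2$, one can sample a pair $(x^+,x^-)$ of vectors in $\{0,1\}^n$, with $n$ and the running time polynomial in $N$ and $1/\epsilon$, such that:*

(i) *If the value is 1, there are fixed monotone monomials $T_1,\dots,T_k$ on disjoint sets of variables such that $x^+$ always satisfies at least one of them and $x^-$ satisfies none. Moreover, $\Pr[T_1(x^+)=1]\ge1-d/k$.*

(ii) *If the value is at most $\epsilon^C$, every PTF $h$ of degree $d$ satisfies $\Pr[h(x^+)\ne h(x^-)]\le3\epsilon$.*

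The sampler makes uniform choices from finite sets. Fair coins simulate these with exponentially small error, which we ignore.

PROOF OF THEOREM 4.2. Apply Lemma 4.3 with $d=k-1$, and let $D^+$ and $D^-$ be the distributions of $x^+$ and $x^-$.

For (a), take $1/\epsilon=\lceil(\log N)^{2b+1}\rceil$ and use Lemma 4.1(a) with $c=C(2b+2)$. Here $\log n=O(\log N)$.

For (b), use Lemma 4.1(b) with $r=\lceil(\log\nu)^{1/\alpha}\rceil$ and take $\epsilon=2^{-\lfloor c_0r/C\rfloor}$. Here $\log n=O(r\log\nu)$, so $\log t=o(r)$.

In both cases, for large inputs, the value is either 1 or at most $\epsilon^C$, and $3t\epsilon\le1/(2t)$.

Run the learner for its allotted time, generating each example from a new pair. Reject unless it outputs a member of $\mathrm{PTF}(k-1,t)$. Use $O(t^2)$ further examples to estimate the advantage of the output within $1/(5t)$, with probability at least $0.99$. Accept if the estimate exceeds $3/(4t)$.

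If the value is 1, the examples are labeled by $T_1\vee\dots\vee T_k$, so we accept with probability at least $0.65$. If the value is at most $\epsilon^C$, any $t$ PTFs of degree $k-1$ all agree on $x^+$ and $x^-$ except with probability $3t\epsilon$. Every function of them then has advantage at most $1/(2t)$, and we accept with probability at most $0.01$.

The running time is quasi-polynomial in case (b) and polynomial in case (a). Finally, NP ⊆ BPP implies RP = NP [12]. □

Sections 4.1–4.3 prove Lemma 4.3. The zeros of $x^+$ will come from $d$ independent sources, each of which falsifies at most one term. The vector $x^-$ has some additional zeros, enough to falsify every term. The joint effect of $s$ additional zeros on a polynomial of degree $d$ involves only $d-s$ sources at a time. This leaves $s$ sources that can be redrawn so as to hide those zeros in heaps. We use the low value of the instance to show that the sources can be redrawn without increasing the absolute value of the polynomial.

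### 4.1 The examples

A *cell* is a tuple

$$\tau=(w_1,a_1,\dots,w_d,a_d,c),\qquad w_j\in V,\quad a_j\in\Sigma_{w_j},\quad c\in[k].$$

We call $c$ its *color* and say that it *lies over* $(w_1,\dots,w_d)$. Each cell has $R$ Boolean variables of its own, and $n$ is the total number of variables. Let $\mu_\tau$ be the uniform distribution on the $R$ unit vectors of $\mathbb R^n$ belonging to $\tau$.

Let $Q$ be one more than the number of cells, so that there are at most $Q^d$ sets of at most $d$ cells. Let $C$ be the constant of Claim 4.5 below, which depends only on $d$ and $k$. Set

$$\eta=\frac{\epsilon^{C+1}}{2^{d^2+d+1}(d+1)^dQ^d},\qquad m=\eta^{-K(d,d)},\qquad R=\frac{Q(dm+1)^2}{\epsilon}.$$

The integers $Q$, $m$, $R$, and $n$ are polynomially bounded in $N$ and $1/\epsilon$.

For $j\in[d]$, source $j$ produces a *state* $\xi=(u,g,Y)$ and a vertex $v$ as follows.

1. Choose a uniformly random edge, with endpoints $v\in V$ and $u\in U$.
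2. Choose a uniformly random function $g:\Gamma\to[k]$. The state *marks* a triple $(w,a,c)$ if some edge $(w,u,\pi)$ satisfies $g(\pi(a))=c$. It marks the cell $(w_1,a_1,\dots,w_d,a_d,c)$ if it marks $(w_j,a_j,c)$. The other entries of the cell are unrestricted.
3. Let $Y$ be the sum of independent heaps, one from $\mu_\tau$ for each marked cell $\tau$.

There are finitely many states. Given $u$, the chosen edge is independent of $g$ and $Y$.

Run the $d$ sources independently, obtaining states $\xi_j=(u_j,g_j,Y_j)$ and vertices $v_j$. Write $\vec\xi$ and $\vec v$ for the two tuples. Independently draw $e_\tau\sim\mu_\tau$ for every cell $\tau$, and put

$$Z=Y_1+\dots+Y_d,\qquad E=\sum_{\tau\text{ over }\vec v}e_\tau.$$

The example $x^+$ is zero exactly on the support of $Z$. The example $x^-$ is zero exactly on the support of $Z+E$.

PROOF OF LEMMA 4.3(i). Let $\sigma$ satisfy every edge. Call a cell *correct* if $a_j=\sigma(w_j)$ for all $j$. Let $T_c$ be the conjunction of all variables in correct cells of color $c$. These monomials have disjoint sets of variables.

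A correct cell marked by $\xi_j$ must have color $g_j(\sigma(u_j))$. Thus $x^+$ falsifies at most $d<k$ of the monomials. Each of these $d$ colors is uniform in $[k]$, so $T_1$ is falsified with probability at most $d/k$.

For every color, a correct cell of that color lies over $\vec v$, and $E$ puts a zero in it. Hence $x^-$ falsifies every $T_c$. □

### 4.2 Redrawing the sources

To *redraw* a source at $v$ is to sample a new state from its conditional distribution given the vertex $v$. Such a state marks any specified triple $(v,a,c)$ with probability at least $1/k$.

Let $f$ be a real function on the states of one source. Call $(\xi,v)$ *$\gamma$-low for $f$* if there are $a\in\Sigma_v$ and $c\in[k]$ such that a state $\xi'$ redrawn at $v$ satisfies

$$\Pr\big[\xi'\text{ marks }(v,a,c)\text{ and }f(\xi')\le f(\xi)\big]<\gamma.$$

**CLAIM 4.4.** *There is a constant $C_1=C_1(k)$ with the following property. Let $0<\delta\le1/2$ and $\gamma=\delta^{C_1}$. If the instance has value at most $\gamma$, then for every $f$ the output $(\xi,v)$ of the source is $\gamma$-low for $f$ with probability at most $\delta$.*

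PROOF. Put $L=\lceil3k/\delta\rceil$ and $M=\lceil3L/\delta\rceil$. Choose $C_1$ so that $\gamma\le\delta/(6M^2)$ for all $\delta\le1/2$. In particular, $\gamma\le1/k$.

Let $\theta(v,a,c)$ be the least real number $\theta$ for which a state $\xi'$ redrawn at $v$ satisfies

$$\Pr\big[\xi'\text{ marks }(v,a,c)\text{ and }f(\xi')\le\theta\big]\ge\gamma.$$

For each $v$, choose $(a_v,c_v)$ to maximize this number, and call the maximum $\theta_v$. Then $(\xi,v)$ is low exactly when $f(\xi)<\theta_v$. Since $\theta_v$ is the least threshold for $(v,a_v,c_v)$,

$$\Pr\big[(\xi,v)\text{ is low and }\xi\text{ marks }(v,a_v,c_v)\big]\le\gamma.\tag{4}$$

Now draw a state $\xi=(u,g,Y)$ and $M$ independent uniform edges $(w_i,u,\pi_i)$ at $u$. Each pair $(\xi,w_i)$ is distributed as the output of the source. Call the $L$ indices with the largest $\theta_{w_i}$ the *leaders*, breaking ties by index. Call $i$ *marked* if $\xi$ marks $(w_i,a_{w_i},c_{w_i})$. We bound the probabilities of three events.

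*Two of the labels $\pi_i(a_{w_i})$ coincide.* Let $P_u$ be the distribution of one such label given $u$. Labeling each $w$ by $a_w$ and each $u$ by a most likely element of $P_u$ shows that $\mathbb E_u\max_bP_u(b)\le\gamma$. A given pair coincides with probability $\mathbb E_u\sum_bP_u(b)^2\le\gamma$. So this event has probability at most $M^2\gamma$.

*The labels are distinct, but no leader is marked.* The labels and the leaders are chosen independently of $g$, and $g$ takes independent uniform values on distinct labels. So this event has probability at most $(1-1/k)^L$.

*Some $i$ is marked and $(\xi,w_i)$ is low.* By (4), this has probability at most $M\gamma$.

If none of these events occurs, some leader $i$ has $f(\xi)\ge\theta_{w_i}$. Then only leaders can give low pairs, so at most $L$ of the $M$ pairs are low. Taking expectations,

$$\Pr[(\xi,v)\text{ is low}]\le\frac LM+(1-1/k)^L+2M^2\gamma\le\delta.\qquad\square$$

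We next redraw all the sources together. Given $(\vec\xi,\vec v)$, a random *box* consists of $\xi_j^0=\xi_j$ and independent redrawings $\xi_j^1,\dots,\xi_j^d$ of source $j$ at $v_j$, for every $j\in[d]$. Its *corners* are the tuples

$$\vec\xi^{\,\beta}=(\xi_1^{\beta_1},\dots,\xi_d^{\beta_d}),\qquad\beta\in\{0,\dots,d\}^d.$$

When $(\vec\xi,\vec v)$ is also random, each corner has the same distribution as $\vec\xi$.

A *request* specifies a triple $(v_j,a,c)$ for each $(j,i)\in[d]^2$. Let $F$ be a real function on tuples of states. The box *grants* the request if each $\xi_j^i$ marks its specified triple and

$$F(\vec\xi^{\,\beta})\le F(\vec\xi)\quad\text{for all }\beta.$$

**CLAIM 4.5.** *There is an integer $C=C(d,k)$ with the following property. Suppose the instance has value at most $\epsilon^C$, and let $F$ be arbitrary. With probability at least $1-\epsilon$, the pair $(\vec\xi,\vec v)$ is such that each request is granted by a random box with probability at least $\epsilon^C$.*

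PROOF. Put $\rho_0=1$. For $\ell=1,\dots,d^2$, put

$$\delta_\ell=\frac{\epsilon\rho_{\ell-1}}{2d^2},\qquad\gamma_\ell=\delta_\ell^{C_1},\qquad\rho_\ell=\frac{\rho_{\ell-1}\gamma_\ell}2.$$

Choose $C$ so that $\epsilon^C\le\rho_{d^2}$ for all $\epsilon\le1/2$. The value of the instance is then at most every $\gamma_\ell$.

Draw the $d^2$ new states one at a time in a fixed order. Suppose step $\ell$ redraws source $j$. Define $f_\ell(\zeta)$ as the maximum of $F$ over tuples that have $\zeta$ in position $j$ and, in each other position, the original state or a state drawn before step $\ell$.

The function $f_\ell$ is determined by the other sources, so it is independent of $(\xi_j,v_j)$. Let $B_\ell$ be the event that $(\xi_j,v_j)$ is $\gamma_\ell$-low for $f_\ell$. Claim 4.4 gives $\Pr[B_\ell]\le\delta_\ell$. By Markov's inequality and a union bound, with probability at least $1-\epsilon$ the pair $(\vec\xi,\vec v)$ satisfies

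$$\Pr[B_\ell\mid\vec\xi,\vec v]\le\rho_{\ell-1}/2\quad\text{for all }\ell.\tag{5}$$

This condition does not refer to any request.

Fix a pair satisfying (5), and any request. Say that step $\ell$ *succeeds* if its new state $\zeta$ marks the requested triple and $f_\ell(\zeta)\le f_\ell(\xi_j)$. The event $B_\ell$ is determined before step $\ell$. Given any history for which it does not occur, the step succeeds with probability at least $\gamma_\ell$. By induction, the first $\ell$ steps all succeed with probability at least

$$(\rho_{\ell-1}-\rho_{\ell-1}/2)\gamma_\ell=\rho_\ell.$$

In a successful step, every newly available corner has $F$-value at most $f_\ell(\xi_j)$, which is the $F$-value of a corner already available. If all steps succeed, the maximum over the corners therefore remains $F(\vec\xi)$, and the request is granted. □

### 4.3 A polynomial rarely separates the two examples

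PROOF OF LEMMA 4.3(ii). Let $h$ be defined by a polynomial $P$ of degree at most $d$, and put $p(z)=P(\vec1-z)$. We exclude three events, each of probability at most $\epsilon$.

First, each cell contributes at most $dm+1$ unit vectors to $Z+E$. Two of them coincide in some cell with probability at most $Q(dm+1)^2/R=\epsilon$. Otherwise

$$P(x^+)=p(Z),\qquad P(x^-)=p(Z+E).\tag{6}$$

Second, apply Claim 4.5 to the function $F(\vec\xi)=|p(Y_1+\dots+Y_d)|$. Except with probability $\epsilon$, each request is granted with probability at least $\epsilon^C$.

Third, consider a tuple of states whose vectors sum to $Z'$. Call it *stable* if

$$|p(Z'+e_T)-p(Z')|\le\eta|p(Z')|$$

for every set $T$ of at most $d$ cells, each marked by at least one of its states. This notion depends on the vectors $e_\tau$.

Given the $u_j$ and $g_j$, the vector $Z$ is a sum of independent heaps, and $e_\tau$ is a fresh vector for every marked cell $\tau$. By Lemma 3.1, $\vec\xi$ is unstable with probability at most $Q^d\eta$. Each corner of a random box is distributed as $\vec\xi$ and is independent of the $e_\tau$. So some corner is unstable with probability at most

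$$(d+1)^dQ^d\eta\le\epsilon^{C+1}.$$

By Markov's inequality, except with probability $\epsilon$ over $\vec\xi$, $\vec v$, and the $e_\tau$, a random box has an unstable corner with probability less than $\epsilon^C$.

Fix $\vec\xi$, $\vec v$, and the $e_\tau$ outside these three events. Then *every request is granted by some box whose corners are all stable*.

Let $S=\{\tau_1,\dots,\tau_s\}$ be a set of cells over $\vec v$, with $1\le s\le d$. Request that $\xi_j^i$ mark $\tau_i$ for every $j\in[d]$ and $i\le s$. This is a valid request because the $j$th vertex of $\tau_i$ is $v_j$. Complete it arbitrarily for $i>s$, and take a box that grants it and has only stable corners.

Let $Z^\beta=\sum_jY_j^{\beta_j}$ be the sum of the vectors at corner $\beta$, and define

$$\varphi(\beta)=\partial_Sp(Z^\beta).$$

Since $\partial_Sp$ has degree at most $d-s$, expanding its monomials writes $\varphi$ as a sum of functions of at most $d-s$ entries of $\beta$.

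If all of $1,\dots,s$ occur in $\beta$, then every cell of $S$ is marked at that corner. Stability, inequality (2), and the granted request give

$$|\varphi(\beta)|\le2^d\eta|p(Z^\beta)|\le2^d\eta|p(Z)|.$$

Lemma 3.2, applied at $\beta=(0,\dots,0)$, now yields

$$|\partial_Sp(Z)|\le2^{d^2+d}\eta|p(Z)|.$$

The box depended on $S$, but it no longer appears in this inequality. We may therefore sum over $S$ in (1):

$$|p(Z+E)-p(Z)|\le Q^d\,2^{d^2+d}\eta|p(Z)|\le\tfrac12|p(Z)|.$$

Thus $p(Z)$ and $p(Z+E)$ are both positive, both negative, or both zero. By (6), $h(x^+)=h(x^-)$. This completes the proofs of Lemma 4.3 and Theorem 4.2. □

### 4.4 Degree k suffices

Every $k$-term DNF formula is equivalent to a $k$-CNF formula, and Valiant's algorithm learns the latter class in polynomial time [17; 15, Theorem 3.7]. Its output is one PTF of degree $k$. We thus obtain an exact threshold.

**COROLLARY 4.6.** *Assume RP ≠ NP, and fix $k\ge2$, $d\ge1$, and $b>0$. Then $k$-term DNF is learnable by $\mathrm{PTF}(d,(\log n)^b)$ if and only if $d\ge k$. This holds both in the sense of [15] and with advantage $(\log n)^{-b}$.*

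Since monomials have degree one, this contains Theorem 3.2 of [15]. It also shows that the clause width in their Theorem 3.7 cannot be lowered, even if the learner may combine polylogarithmically many CNF formulas by an arbitrary rule.

### 4.5 Duality

Exchanging $D^+$ with $D^-$ and complementing the hypothesis preserves advantage. The class $\mathrm{PTF}(d,t)$ is closed under complement, and each clause is a halfspace. This gives the following.

**COROLLARY 4.7.** *Theorem 4.2 also holds for $k$-clause CNF, and hence for intersections of $k$ halfspaces over $\{0,1\}^n$.*

## 5. Learning Heuristic Monomials

Pitt and Valiant [15, Section 6.1] also showed that it is hard to find a monomial that accepts a given fraction of the positive examples while rejecting the negative ones. Our construction shows that the difficulty persists when a nearly perfect monomial exists, the hypothesis may use PTFs of any fixed degree, and only a slight advantage is required.

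**THEOREM 5.1.** *Fix $d\ge1$, $b>0$, and $\zeta>0$. Suppose $D^+$ and $D^-$ are promised to admit a monotone monomial that accepts $D^+$ with probability at least $1-\zeta$ and accepts $D^-$ with probability zero. Unless RP = NP, no polynomial-time algorithm finds, with probability at least $2/3$ for all such distributions, a member of $\mathrm{PTF}(d,(\log n)^b)$ with advantage $(\log n)^{-b}$.*

PROOF. Apply Lemma 4.3 with this $d$ and a constant $k>\max\{d,d/\zeta\}$. When the instance has value 1, the monomial $T_1$ fulfills the promise. When the value is at most $\epsilon^C$, every member of $\mathrm{PTF}(d,t)$ has advantage at most $3t\epsilon$. The parameters and decision procedure in the proof of Theorem 4.2(a) apply unchanged. □

Under the equal mixture of $D^+$ and $D^-$, the monomial has accuracy at least $1-\zeta/2$, while a hypothesis of advantage $a$ has accuracy $(1+a)/2$. Theorem 5.1 therefore answers the question of [9], and does so with noise on the positive examples only.

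## 6. Conclusion

A $k$-term DNF formula is a union of $k$ sets defined by linear inequalities. Unless RP = NP, an efficient learner that uses polylogarithmically many polynomial inequalities must nevertheless use degree $k$, even to do slightly better than guessing. At that degree one inequality suffices.

The degree is thus determined exactly, but the number of functions is not. Can $(\log n)^b$ be replaced by a fixed power of $n$ under the assumption RP ≠ NP? By Lemma 4.3, this would follow from NP-hardness of distinguishing Label Cover value 1 from value $N^{-\Omega(1)}$. Our exponents also grow rapidly with $k$, and we do not know how fast $k$ may grow with $n$ while the threshold stays at degree $k$.
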